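\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{exm}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cs}{\mathscr{K}}
\newcommand{\Gs}{\mathscr{G}}
\newcommand{\As}{\mathscr{A}}
\newcommand{\class}{\mathscr{C}^{m,\kappa}_\lambda}
\newcommand{\smin}{\mathsf{min}_\lambda}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Counting and computing the stable local minimizers\\ of smooth functions on a high-dimensional cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

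\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a function on $[-1,1]^n$ whose derivatives of orders $1$ to $m$, with $m\ge3$, have operator norm at most $\kappa$. Call an interior local minimizer \emph{stable} if the eigenvalues of its Hessian are at least $\lambda$. We fix $\kappa$, $\lambda$ and the output precision, and let the dimension grow. We prove that $f$ has at most $\max(1,\sqrt n/m)^n\,n^{o(n)}$ stable minimizers, and we give a deterministic algorithm that locates all of them from approximate evaluations within the same bound on bit complexity. When $\kappa/\lambda$ exceeds an absolute constant, both bounds are optimal for every $m$, up to the factor $n^{o(n)}$. Packing arguments and B\'ezout's theorem only give $n^{n/2+o(n)}$. When $m$ exceeds a constant multiple of $\sqrt n$, the algorithm makes $\exp(O(\sqrt n\ln n))$ evaluations. For large $\kappa/\lambda$, this exponent has the optimal order among deterministic algorithms. The counting proof combines the growth of $\nabla f$ in complex directions with an entropy argument.
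\end{abstract}

\section{Introduction}

\paragraph{Problem statement and regularity assumptions.}
Let $\Cs=[-1,1]^n$, $n\ge2$, and let $|\cdot|$ be the Euclidean norm. For $m\ge3$, a function $f\in C^m(\Cs)$ is \emph{$(m,\kappa)$-regular} if
\[
\|\ud^jf(x)\|\le\kappa\qquad (x\in\Cs,\ 1\le j\le m),
\]
in Euclidean operator norm. We write $\smin(f)$ for the set of its \emph{stable minimizers}: the interior points where $\nabla f=0$ and $\ud^2f\succeq\lambda\,\mathrm{Id}$. The function is known through a program $\Gamma$ which, given a rational point $x$ and a rational $\eta>0$, returns $f(x)$ up to an error $\eta$. We normalize $|f(0)|\le\kappa$, so that the answers can be taken short.

This is the setting of Safey El Din, Scholten and Tr\'elat \cite{SST}. Their class $\class$ consists of the $(m,\kappa)$-regular functions whose critical points are interior and nondegenerate and whose interior local minimizers are all stable. For such a function, $\smin(f)$ is the set of all interior local minimizers.

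\begin{prob}\label{pbm}
Given $\Gamma$ and $\varepsilon>0$, compute a finite set $\mathscr E\subset\Cs\cap\mathbb Q^n$ such that every point of $\smin(f)$ is within $\varepsilon$ of $\mathscr E$, and every point of $\mathscr E$ is within $\varepsilon$ of a local minimizer of $f$ on $\Cs$ (possibly on the boundary).
\end{prob}

The first requirement is that of \cite{SST}. The second prevents $\mathscr E$ from being a fine grid. The algorithm of \cite{SST} needs $m\ge\beta n+1$, with $\beta\simeq0.79$, and it is analyzed for fixed $n$. The dependence on $n$ is left open there. We determine it to leading order, for every $m$. Throughout, $\kappa\ge\lambda>0$ and $\varepsilon>0$ are fixed rationals.

\paragraph{Overall methodology.}
We cut $\Cs$ into cubes of radius at most a small multiple of $m$, and replace $f$ on each by a Taylor polynomial. There are about $\max(1,\sqrt n/m)^n$ cubes. For $m\le\sqrt n$, both packing and B\'ezout's theorem allow about $m^n$ stable minimizers in each cube. Our task is to remove this factor.

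The gradient $F$ of the Taylor polynomial grows at most exponentially away from its cube. At a stable minimizer $X$, it grows at least exponentially in imaginary directions. On each scale the growth rate defines a norm, and these norms essentially increase with the scale. They are bounded above and below, so they barely change on most scales.

On such a scale $R$, we observe $Y=X+Rv$, where $X$ is a random minimizer and $v$ is a noise adapted to the norm. Suppose many minimizers were compatible with $Y$. We could then build a Gaussian vector $g$, independent of $Y$, along which the norm increases at $v$. By bending the complex line $X+\CC v$ near $Y$, we show that $F$ would grow exponentially from $Y$ along $\CC g$. Plancherel's theorem, applied to tensor powers of $F$, forbids this in high dimension.

\paragraph{Main results.}

\begin{thm}\label{thm:count}
There is $C=C(\kappa/\lambda)$ such that, for all $n\ge2$ and $m\ge3$, every $(m,\kappa)$-regular function satisfies
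\begin{equation}\label{eq:main}
\#\,\smin(f)\le\max\Big(1,\frac{\sqrt n}{m}\Big)^{n}\exp\big(Cn(\ln n)^{59/60}\big).
\end{equation}
\end{thm}

\begin{thm}\label{thm:algo}
There are $C=C(\kappa,\lambda,\varepsilon)$ and a deterministic algorithm that solves Problem~\ref{pbm} for every $(m,\kappa)$-regular function. It makes at most
\[
\lceil C\sqrt n/m\rceil^{\,n}\exp(C\sqrt n\ln n)
\]
calls to $\Gamma$, with $\eta\ge2^{-Cn^{3/2}}$. Apart from these calls, its bit complexity is bounded by the right-hand side of \eqref{eq:main}.
\end{thm}

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $\lambda\le c\kappa$, $\varepsilon\le1$, $n\ge1/c$ and every $m\ge3$.
\begin{enumerate}
\item[(i)] Some $f\in\class$ has at least $(c\sqrt n/m)^n$ stable minimizers, at mutual distances larger than $2$. Any randomized algorithm solving Problem~\ref{pbm} on $\class$ with probability $2/3$ makes at least $\frac13(c\sqrt n/m)^n$ calls in the worst case.
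\item[(ii)] Any deterministic algorithm solving Problem~\ref{pbm} on $\class$ makes at least $\exp(c\sqrt n\ln n)$ calls in the worst case.
\item[(iii)] Some $(m,\kappa)$-regular function, not necessarily in $\class$, has at least $2^n$ stable minimizers.
\end{enumerate}
\end{thm}

We draw three conclusions, for $\lambda\le c\kappa$ and $\varepsilon\le1$.

First, let $m=n^{\gamma+o(1)}$ with $\gamma\ge0$. Then the largest number of interior local minimizers in $\class$ and the bit complexity of Problem~\ref{pbm} both equal
\[
n^{\max(1/2-\gamma,\,0)\,n+o(n)} .
\]

Second, the number of evaluations has a threshold at $m\asymp\sqrt n$. It is at least exponential when $m$ is a small multiple of $\sqrt n$. For deterministic algorithms it is $\exp(\Theta(\sqrt n\ln n))$ as soon as $m$ is a large multiple of $\sqrt n$. In the regime $m\ge\beta n+1$ of \cite{SST}, subexponentially many evaluations and time $n^{o(n)}$ therefore suffice.

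Third, the factor $n^{o(n)}$ in \eqref{eq:main} cannot be less than $2^n$, by (iii). We do not know whether it can be replaced by $2^{O(n)}$. The exponent $59/60$ is not optimized, and we make no claim of practical efficiency.

\paragraph{Related works.}
The method of \cite{SST} approximates $f$ by a polynomial of degree $d$ and solves its critical system, which generically has $(d-1)^n$ complex solutions. We keep the approximation step and replace the solving step by a pruned search. Finding a single stationary point is a different problem; see \cite{ZSS} for recent bounds under higher smoothness.

Quantitative bounds on zeros and near-critical points of smooth maps \cite{YC,Rai} have constants that depend on the dimension. Random polynomials on spheres are known to have exponentially many minimizers on average \cite{ABC}, and (iii) is an elementary variant of this fact. We know of no earlier upper bound in our setting below $n^{n/2+o(n)}$.

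The evaluation count in Theorem~\ref{thm:algo} follows the Taylor and finite-difference argument used to prove weak tractability in \cite{HNUW,Vyb}. Bump constructions as in (i) are standard for fixed $m$; see \cite{HNUW,Kri}. Our main contributions are Theorem~\ref{thm:count} and the running time.

We borrow the differentiation of mutual information along a noisy channel from \cite{GSV}, the use of a weak extra Gaussian observation from stochastic localization \cite{Eld,EM}, and the estimation of maxima by high moments from \cite{Bar}.

\section{Proof of Theorem~\ref{thm:count}}\label{sec:proof}

In Sections~\ref{sec:proof} and~\ref{sec:algos}, the constants $c,C>0$ depend only on the fixed parameters and may change from line to line. We first reduce to polynomials.

\begin{lem}\label{lem:taylor}
Fix a rational $0<c_0\le1/400$, let $q=\lceil\sqrt n/(c_0m)\rceil$, and cut $\Cs$ into $q^n$ equal cubes. For each cube $D$, one can compute a rational polynomial $w$ of degree $O(\sqrt n)$ such that
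\[
|\nabla w-\nabla f|,\ \|\ud^2w-\ud^2f\|\le10c_0\kappa\ \text{ on }D,\qquad
|\nabla w(z)|\le3\kappa e^{3\dist(z,D)}\ \text{ on }\CC^n .
\]
This takes $\exp(O(\sqrt n\ln n))$ bit operations and calls to $\Gamma$, with $\eta=2^{-O(n^{3/2})}$.
\end{lem}

\begin{proof}
Replacing $m$ by $\min(m,\lceil\sqrt n/c_0\rceil)$ does not change $q$. The cube $D$ has radius at most $\varrho=c_0m$. Let $P$ be the Taylor polynomial of degree $m-1$ at its center $x_0$. On $D$,
\[
\|\ud^jP-\ud^jf\|\le\kappa\varrho^{m-j}/(m-j)!\qquad(1\le j<m).
\]
For $j=1,2$ this is at most $\kappa(3ec_0)^{m-j}\le9c_0\kappa$. Expand $\nabla P$ at the point of $D$ nearest to $z$, and separate real and imaginary parts. With $t=\sqrt2\dist(z,D)$ we get
\[
|\nabla P(z)|\le\kappa e^t+\kappa\frac{(\varrho+t)^{m-1}}{(m-1)!}\le2\kappa e^{2t},
\]
since $\varrho+t\le2\max(\varrho,t)$ and $(2\varrho)^{m-1}\le(m-1)!$.

To define $w$, replace each $\partial^\alpha f(x_0)$ by a forward difference quotient of step $h=2^{-Cn}$, computed with $\eta=h^{2m}$. This uses the points $x_0+h\alpha$, $\alpha\in\mathbb N^n$, $\sum\alpha_i<m$, which number $\binom{n+m-1}{n}$. Each derivative changes by at most $Cmh$. The gradient and Hessian of $w-P$ at $z$ are then bounded by $Cmh\,n^me^{\varrho+\dist(z,D)}$. For a suitable $h$ this is at most $c_0\kappa e^{\dist(z,D)}$.
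\end{proof}

\begin{prop}\label{prop:cover}
Fix $0<\lambda'\le1$. Let $D\subset\RR^n$ be an axis-parallel cube of half-side $a\le1$. Let $F:\CC^n\to\CC^n$ be a polynomial map with real coefficients such that $|F(z)|\le e^{3\dist(z,D)}$. Then
\[
Z=\{x\in D:\ |\ud F(x)y|\ge\lambda'|y|\ \text{ for all }y\in\RR^n\}
\]
is covered by $\exp(Cn(\ln n)^{59/60})$ unit balls, where $C=C(\lambda')$.
\end{prop}

This implies Theorem~\ref{thm:count}. Take $c_0=\lambda/(400\kappa)$, $F=\nabla w/(3\kappa)$ and $\lambda'=\lambda/(4\kappa)$, so that $\smin(f)\cap D\subset Z$. Since $\|\ud^3f\|\le\kappa$, stable minimizers are $2\lambda/\kappa$-separated, and a unit ball contains at most $C^n$ of them. Finally $q\le C\max(1,\sqrt n/m)$.

The rest of this section proves Proposition~\ref{prop:cover}. We may assume that $n$ is large in terms of $\lambda'$.

\subsection{Scales and norms}\label{ssec:scales}

Set
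\[
\ell=\lceil\ln n\rceil,\quad\delta=\ell^{-1/30},\quad T=\ell^3,\quad L=\lceil\exp(\ell^{1/8})\rceil,\quad\Lambda=\lceil2+e^{12}/\lambda'\rceil .
\]
For large $n$, $L$ exceeds any fixed power of $\ell$. For $z\in\CC^n$, let
\[
[z]=\sqrt n\max_i|z_i|\ \ge|z|,\qquad\|z\|_*=\max(|z|,[z]/\ell),
\]
\[
u(z)=\tfrac13\max(0,\ln|F(z)|),\qquad u_r(z)=\max\{u(z+z'):z'\in\CC^n,\ [z']\le r\}.
\]
The functions $u$ and $u_r$ are continuous, plurisubharmonic and invariant under conjugation. They satisfy $0\le u\le\dist(\cdot,D)$ and $u_r\le r+\dist(\cdot,D)$.

If $a\sqrt n\le L$, then $(3L)^n$ unit balls cover $D$ and we are done. Otherwise define $r_j=a\sqrt n\,L^{j-J}$ for $0\le j\le J$, where $J$ is chosen so that $1<r_0\le L$. Then $J\ln L\le\ell$, so $J\le\ell^{7/8}$.

Let $\Gs_j\subset D$ be the grid of mesh $r_j/\sqrt n$ through the center of $D$. Let $\pi_j:D\to\Gs_j$ round each coordinate away from the center. Then $\pi_{j+1}\pi_j=\pi_{j+1}$ and $\#\Gs_J=3^n$. Each point of $\Gs_{j+1}$ has at most $L^n$ preimages in $\Gs_j$.

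Coordinates close to the boundary will be frozen. For $x\in D$, let $I_j(x)$ be the set of $i$ such that $x_i$ is at distance at least $T^4r_j/\sqrt n$ from both ends of its interval. Let $E_j(x)$ be the corresponding coordinate subspace of $\RR^n$. Since $T$ is an integer, $I_j(\pi_jx)=I_j(x)$. Also $I_{j+1}(x)\subset I_j(x)$, and
\begin{equation}\label{eq:inside}
x+d\in D\qquad\text{for } d\in E_j(x),\ [d]\le T^4r_j .
\end{equation}

When $j$ is fixed, we write $r=r_j$ and $s=Tr$. For $x\in\Gs_j$ and $y\in E_j(x)$, put
\[
M(y;t)=\max\{u_{3r}(x+d+iy):\ d\in E_j(x),\ [d]\le t\}.
\]
We call $x\in\Gs_j$ \emph{stiff} (at level $j$) if $M(y;T^2r)>s+2$ for all $y\in E_j(x)$ with $[y]\le\ell s$ and $|y|\ge\Lambda s$. Let $\As_j$ be the set of $x\in\Gs_j$ such that $\pi_{j'}x$ is stiff at level $j'$ for all $j'\ge j$.

\begin{lem}\label{lem:stiff}
Let $x\in Z$ and $y\in E_j(x)$, with $[y]\le\ell s$ and $|y|\ge(\Lambda-1)s$. Then $u(x+d+iy)\ge3s$ for some $d\in E_j(x)$ with $[d]\le T^2r$. In particular, $\pi_j(Z)\subset\As_j$ for all $j$.
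\end{lem}

\begin{proof}
Suppose not. Consider $u(x+ty)$ for $t=\alpha+i\beta$ in the rectangle $|\alpha|\le\ell^2$, $0\le\beta\le1$, where $[\alpha y]\le T^2r$. This function is at most $3s$ on the top edge. By \eqref{eq:inside} it is at most $\ell s\beta$ everywhere. The maximum principle gives
\[
u(x+ty)\le3s\beta+\ell s\,\frac{\cosh\alpha\,\sin\beta}{\cosh(\ell^2)\sin1}.
\]
By symmetry, $u(x+ty)\le4$ on the disc $|t|\le1/s$. Cauchy's estimate yields $\lambda'|y|\le|\ud F(x)y|\le e^{12}s$, a contradiction. The last assertion follows from $[x-\pi_jx]\le r$.
\end{proof}

Thus $Z$ is covered by the balls of radius $L$ centered on $\As_0$. It suffices to prove that
\begin{equation}\label{eq:goal}
\ln\#\As_j\le Cn\ell^{59/60}\qquad(0\le j\le J).
\end{equation}

\begin{lem}\label{lem:convex}
For $x\in\Gs_j$, there is an even convex function $\varphi_j$ on $\{y\in E_j(x):[y]<T^2r\}$ such that
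\[
M(y;T^2r)-2\le\varphi_j(y)\le M(y;T^3r)\le|y|+3r .
\]
\end{lem}

\begin{proof}
Let $h=T^2r/\sqrt n$ and $\omega(z)=\frac1n\sum_{l\in I_j(x)}\cosh(z_l/h)$. Define
\[
\varphi_j(y)=\sup_{d\in E_j(x)}\big(u_{3r}(x+d+iy)-\re\omega(d+iy)\big).
\]
Put $t=\max_l|d_l|/h$. Then $e^t/(4n)\le\re\omega(d+iy)\le\cosh t$, unless $I_j(x)$ is empty, in which case the lemma is trivial. Moreover $0\le u_{3r}(x+d+iy)\le n(t+2)$. So the supremum is at least $-1$, and it is attained with $t\le10\ell\le T$. This proves the first two inequalities. The third follows from \eqref{eq:inside}.

As a function of $d_0+iy$, $\varphi_j(y)$ is a continuous supremum of plurisubharmonic functions, and it does not depend on $d_0$. It is therefore convex. It is even by invariance under conjugation.
\end{proof}

Let $\|\cdot\|_j$ be the norm on $E_j(x)$ with unit ball
\[
B_j=\{v\in E_j(x):\ [v]\le\ell,\ \varphi_j(sv)\le s\}.
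\]
If $x$ is stiff, Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:equiv}
\Lambda^{-1}\|v\|_*\le\|v\|_j\le2\|v\|_* .
\end{equation}
For $x\in\As_j$ and $j'>j$, the objects $\varphi_{j'}$, $B_{j'}$ and $\|\cdot\|_{j'}$ are those attached to $\pi_{j'}x$.

\subsection{Bending a complex line}

Fix $j<J$ and a scale $R\in[T^4r_j,\ r_{j+1}/T]$. Set $\rho=\delta^8R$ and $b=\delta^{15}R$. Call $g\in\RR^n$ \emph{typical} if $|g|\le2$ and $[g]\le3\sqrt\ell$. A Gaussian vector of covariance $\mathrm{Id}/n$ in a coordinate subspace is typical with probability at least $1-n^{-2}$. The growth of $F$ from $Y$ along $\CC g$ is measured by
\[
W(Y,g)=\frac1\rho\int_0^\pi\max_{z\in\CC^n,\ |z|\le2\Lambda b}u(Y+\rho e^{i\theta}g+z)\,\ud\theta .
\]

\begin{lem}\label{lem:bend}
Let $x\in\As_j$ and $v\in B_{j+1}$. Then $\|v\|_j\le1+10/\ell$. Moreover, for every $R'\in[R/2,6\Lambda R]$ there is $\tau\ge c\delta^{23}$ such that, for every typical $g\in E_{j+1}(x)$,
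\[
\|v+\tau g\|_j\le1+10/\ell+C\tau\big(W(x+R'v,g)+\delta\big).
\]
\end{lem}

\begin{proof}
Write $r'=r_{j+1}$, $s'=Tr'$ and $x'=\pi_{j+1}x$. Let $\chi$ be the conformal map from the upper half-plane to the upper unit half-disc defined by $z=-(\chi+1/\chi)/2$. It is real on $\RR\setminus(-1,1)$, and $\chi(-\cos\theta)=e^{i\theta}$. Put
\[
\chi_0=\chi\Big(\frac{is-R'}b\Big),\qquad\gamma(t)=\rho\Big(\chi\Big(\frac{t-R'}b\Big)-\re\chi_0\Big).
\]
We have $|\chi_0|\asymp b/R$. The identity $2\im z=(|\chi|^{-2}-1)\im\chi$ shows that $\gamma(is)=is\tau$ with $\tau\asymp\rho b/R^2=\delta^{23}$.

By Lemma~\ref{lem:convex}, there is $d\in E_j(x)$ with $[d]\le T^3r$ such that $\varphi_j(s(v+\tau g))\le\psi(is)$, where
\[
\psi(t)=u_{3r}\big(x+d+tv+\gamma(t)g\big).
\]
This function is nonnegative and subharmonic on the rectangle $|\re t|\le\ell^2s'$, $0\le\im t\le s'$. There $[(\re t)v]\le T^2r'$. Since $[x-x']+[d]+[\gamma g]+3r\le3r'$, we also have $\psi(t)\le u_{3r'}(x'+tv)$. We bound $\psi(is)$ by the integral of its boundary values against harmonic measure.
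\begin{itemize}
\item On the top edge, $\psi\le\varphi_{j+1}(s'v)+2\le s'+2$. This edge has harmonic measure at most $s/s'$.
\item On the vertical edges, $\psi\le3r'+|v|s'\le2\ell s'$. By comparison with a half-disc, they have harmonic measure at most $4s/(\pi\ell^2s')$.
\item For real $t$ with $|t-R'|\ge b$, the point $x+d+tv+\gamma(t)g$ is real. It lies in $D$, by the definitions of $I_j$ and $I_{j+1}$. Hence $\psi\le3r$.
\item For $t=R'-b\cos\theta$, that point is at distance at most $T^3r+\Lambda b+2\rho|\chi_0|\le2\Lambda b-3r$ from $x+R'v+\rho e^{i\theta}g$. Harmonic measure has density at most $s/(\pi t^2)$. So this interval contributes at most $Cs\rho bR^{-2}W\le Cs\tau W$, where $W=W(x+R'v,g)$.
\end{itemize}
Hence $\varphi_j(s(v+\tau g))\le(1+\mu)s$ with $\mu=5/\ell+C\tau W$. As $\varphi_j$ is convex and $\varphi_j(0)\le s/2$, we get $\varphi_j(s(v+\tau g)/t)\le s$ for all $t\ge1+2\mu$. Also $[v+\tau g]\le\ell(1+3\tau\delta)$. This proves the second assertion. For the first, take $g=0$: then $\psi\le3r$ on the whole bottom edge, and $\mu=5/\ell$.
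\end{proof}

\subsection{Growth in an independent Gaussian direction}

The next lemma is false for the plurisubharmonic function $|\im z|$. It uses both the high dimension and the fact that $u$ comes from a holomorphic map. Given a coordinate subspace $E$, let $D_t$ be the set of $y$ such that $y+d\in D$ for all $d\in E$ with $[d]\le t$.

\begin{lem}\label{lem:gauss}
Let $Y$ be a random vector in a translate of $E$, with density $p_Y$. Assume that $\ln p_Y$ is $(3n/R)$-Lipschitz for $\|\cdot\|_*$. Let $g\sim N(0,\mathrm{Id}_E/n)$ be independent of $Y$, and let $\Omega_0=\{Y\in D_{3\ell R},\ g\text{ typical}\}$. Then $\EE\big(W(Y,g)\mathbf 1_{\Omega_0}\big)\le C\delta$.
\end{lem}

\begin{proof}
Let $k=\dim E$, $\sigma=\delta^6R$ and $p=\lceil\delta^5n/\rho\rceil$. As $\rho\le\sqrt n$, we have $p\le2\delta^5n/\rho$. The polynomial map $G=(1,F^{\otimes p})$ satisfies
\[
e^{6pu}\le|G|^2\le2e^{6p\dist(\cdot,D)} .
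\]

\emph{Step 1: a Gaussian base point.} Fix $y_0\in D_{\ell R}$ and $\zeta\in\CC^n$ with $|\zeta|\le\delta\rho$. Let $g'$ be an independent copy of $g$. For $0\le t<1$, put
\[
\Phi(t)=\ln\EE\Big|G\Big(y_0+\zeta+\sigma g'+i\sigma\sqrt{\tfrac t{1-t}}\,g\Big)\Big|^2 .
\]
For $t\le1/2$, the argument of $G$ is at distance at most
\[
\delta\rho+\sigma\dist\big(g',\{d\in E:[d]\le\ell\}\big)+\sigma\sqrt{2t}\,|g|
\]
from $D$. The middle distance has mean at most $1/n$. We use Gaussian concentration: $\ln\EE e^{\mu h(g)}\le\mu\EE h(g)+\mu^2/(2n)$ for $1$-Lipschitz $h$. Since $p\delta\rho\le2\delta^6n$ and $p\sigma\le2\delta^3n$, it gives
\begin{equation}\label{eq:crude}
\Phi(t)\le Cn(\delta^6+\delta^3\sqrt t)\qquad(0\le t\le1/2).
\end{equation}

We improve this by convexity. For $z\in E+iE$, let $G_1(z)=G(y_0+\zeta+z)\exp(-n\sum z_l^2/(4\sigma^2))$. By Plancherel's theorem,
\[
\int_E|G_1(x+iy)|^2\,\ud x=\int_E|\widehat{G_1}(\xi)|^2e^{-2\langle\xi,y\rangle}\,\ud\xi .
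\]
Average over $y=\sigma\sqrt t\,g$. The right side becomes $\int|\widehat{G_1}|^2\exp(2t\sigma^2|\xi|^2/n)\,\ud\xi$, which is log-convex in $t$. The left side becomes a constant times $(1-t)^{-k/2}e^{\Phi(t)}$. Hence $\Phi(t)-\frac k2\ln(1-t)$ is convex. For $t\le\delta^4$, we interpolate between $0$ and $t/\delta^2$ and use \eqref{eq:crude}:
\[
\Phi(t)\le(1-\delta^2)\Phi(0)+\delta^2\Phi(t/\delta^2)+kt^2/\delta^2\le C\delta^6n .
\]

Let $\bar u(z)$ be the maximum of $u$ on the complex ball of radius $2\Lambda b$ about $z$. By the sub-mean value inequality, $e^{6p\bar u(z)}$ is at most $(1-2\Lambda\delta^6)^{-2n}$ times the average of $|G(z+\zeta)|^2$ over $|\zeta|\le\delta\rho$. Since $\rho=\delta^2\sigma$, we conclude that
\begin{equation}\label{eq:gauss}
\EE\exp\big(6p\,\bar u(y_0+\sigma g'+i\beta g)\big)\le e^{C\delta^6n}\qquad(y_0\in D_{\ell R},\ 0\le\beta\le\rho).
\end{equation}

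\emph{Step 2: change of measure.} Write $\rho e^{i\theta}=\alpha+i\beta$. Given a typical $g$, the vector $Y+\alpha g$, restricted to $\Omega_0$, has density at most $e^{6\delta^8n}p_Y\mathbf 1_{D_{2\ell R}}$. Since $g'$ is typical with probability at least $1/2$,
\[
(p_Y\mathbf 1_{D_{2\ell R}})(y)\le2e^{6\delta^6n}\,\EE\,(p_Y\mathbf 1_{D_{\ell R}})(y-\sigma g') .
\]
The last expectation is a mixture, of total mass at most $1$, of the densities of $y_0+\sigma g'$ with $y_0\in D_{\ell R}$. So \eqref{eq:gauss} gives
\[
\EE\exp\big(6p\,\bar u(Y+\rho e^{i\theta}g)\mathbf 1_{\Omega_0}\big)\le e^{C\delta^6n}.
\]
By Jensen's inequality, $\EE\big(\bar u(Y+\rho e^{i\theta}g)\mathbf 1_{\Omega_0}\big)\le C\delta^6n/p\le C\delta\rho$. It remains to integrate over $\theta$.
\end{proof}

\subsection{The entropy argument}

For $j<J$ and $x\in\As_j$, consider on $E=E_{j+1}(x)$ the two norms
\[
N_-=\|\cdot\|_j,\qquad N_+=(1+10/\ell)\|\cdot\|_{j+1}.
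\]
By Lemma~\ref{lem:bend} and \eqref{eq:equiv}, $\Lambda^{-1}\|\cdot\|_*\le N_-\le N_+\le3\|\cdot\|_*$. Put
\[
\Delta_j(x)=\ln\frac{\vol\{v\in E:N_-(v)\le1\}}{\vol\{v\in E:N_+(v)\le1\}}\ \ge0 .
\]

\begin{lem}\label{lem:block}
Let $A\subset\As_j$ be a nonempty set of points with the same image under $\pi_{j+1}$, hence with the same space $E$. Assume that $A$ lies in one translate of $E$ and that $\Delta_j\le\Delta$ on $A$. Then
\[
\ln\#A\le Cn\ln\ell+C\big(n\delta^{1/2}+\Delta\delta^{-25}\big)\ln L .
\]
\end{lem}

\begin{proof}
We may assume that $k=\dim E\ge1$, and we identify the translate with $E$.

\emph{Step 1: the noise.} Let $X$ be uniform on $A$. Given $X$, let $v\in E$ have density proportional to $e^{-kN(v)}$, where $N=(1-\delta)N_-+\delta N_+$ is formed from the norms attached to $X$. Then $N(v)$ has a gamma law with mean $1$ and variance $1/k$. In particular $\EE|v|^2\le C$. Let $\xi=\nabla N(v)$, which is defined almost surely.

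For fixed $X$, the function $t\mapsto\ln\int_E e^{-k((1-t)N_-+tN_+)}$ is convex and nonincreasing, and it drops by $\Delta_j(X)$ on $[0,1]$. Its derivative at $\delta$ is therefore at least $-\Delta/\delta$. Thus
\begin{equation}\label{eq:gap}
k\,\EE\big(N_+(v)-N_-(v)\big)\le\Delta/\delta .
\end{equation}

\emph{Step 2: the channel.} Let $(\mathsf B_t)$ be an independent Brownian motion in $E$ with covariance $t\,\mathrm{Id}/n$. For $0<t\le\delta$ and $R\in[T^4r_j,r_{j+1}/T]$, let
\[
Y=X+Rv,\qquad V_t=tX/R+\mathsf B_t,\qquad e_t=v-\EE(v\mid Y,V_t).
\]
Let $\mathcal I(R,t)$ be the mutual information between $X$ and $(Y,V_t)$. We claim that
\begin{equation}\label{eq:debruijn}
-R\,\partial_R\mathcal I=k\,\EE\langle\xi,e_t\rangle+nt\,\EE|e_t|^2 .
\end{equation}
Write $O=(Y/R,V_t)=\tilde X/R+\nu$, with $\tilde X=(X,tX)$ and $\nu=(v,\mathsf B_t)$. Given $X$, the logarithmic gradient of the density of $\nu$ is $-S$, where $S=(k\xi,n\mathsf B_t/t)$, and $\EE(S\mid X)=0$. The logarithmic gradient of the density of $O$ is $-\EE(S\mid O)$. This density is a finite mixture of locally Lipschitz, exponentially decaying densities, so its entropy can be differentiated under the integral. The entropy of $O$ given $X$ does not depend on $R$. Hence
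\[
-R\,\partial_R\mathcal I=\tfrac1R\,\EE\langle\tilde X,\EE(S\mid O)\rangle
=\tfrac1R\,\EE\langle\EE(\tilde X\mid O)-\tilde X,S\rangle
=\EE\langle\nu-\EE(\nu\mid O),S\rangle .
\]
Since $\nu-\EE(\nu\mid O)=(e_t,te_t)$, this is \eqref{eq:debruijn}.

\emph{Step 3: a Gaussian vector independent of $Y$.} Fix $R$. Given $Y$, observing $V_t$ amounts to observing $U_t=tv-\mathsf B_t$. The conditional law of $v$ given $Y$ and $(U_{t'})_{t'\le t}$ depends only on $(Y,U_t)$. The innovation process
\[
U_t-\int_0^t\EE(v\mid Y,U_{t'})\,\ud t'=\int_0^te_{t'}\,\ud t'-\mathsf B_t
\]
is a continuous martingale in the filtration generated by $Y$ and $U$, with the same bracket as $\mathsf B$. By L\'evy's theorem it is a Brownian motion independent of $Y$. Let $g$ be its value at time $\delta$, divided by $\sqrt\delta$. Then $g\sim N(0,\mathrm{Id}_E/n)$ is independent of $Y$. Since $\xi$ is independent of $\mathsf B$, \eqref{eq:debruijn} gives
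\begin{equation}\label{eq:avg}
\frac1\delta\int_0^\delta-R\,\partial_R\mathcal I(R,t)\,\ud t\le\frac k{\sqrt\delta}\,\EE\langle\xi,g\rangle+Cn\delta .
\end{equation}

\emph{Step 4: the correlation is small.} Let $\Omega$ be the event that $1/2\le N(v)\le2$ and $g$ is typical. Its complement has probability at most $5/k$. As $|\langle\xi,g\rangle|\le3\|g\|_*$ and $\EE\|g\|_*^2\le C$, the complement contributes at most $C\sqrt n$ to $k\,\EE\langle\xi,g\rangle$.

On $\Omega$, we have $Y\in D_{3\ell R}$ by \eqref{eq:inside}. Apply Lemma~\ref{lem:bend} to $\hat v=v/N_+(v)\in B_{j+1}$ and $R'=RN_+(v)\in[R/2,6\Lambda R]$, for which $X+R'\hat v=Y$. By convexity of $N_-$,
\[
\tau\langle\nabla N_-(v),g\rangle\le N_-(\hat v+\tau g)-N_-(\hat v)
\le2\big(N_+(v)-N_-(v)\big)+\frac{10}\ell+C\tau\big(W(Y,g)+\delta\big).
\]
Also $\delta\langle\nabla N_+(v),g\rangle\le6\delta$. We now use $\tau\ge c\delta^{23}$, $1/\ell=\delta^{30}$, \eqref{eq:gap} and Lemma~\ref{lem:gauss}. That lemma applies because $p_Y$ is a mixture of densities whose logarithms are $(3n/R)$-Lipschitz. We obtain
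\[
k\,\EE\langle\xi,g\rangle\le Cn\delta+C\Delta\delta^{-24}.
\]
So the left side of \eqref{eq:avg} is at most $C(n\delta^{1/2}+\Delta\delta^{-25})$.

\emph{Step 5: the extreme scales.} Let $R=T^4r_j$, and round $Y$ to the lattice containing $\Gs_j$. In units of the mesh, the difference with $X$ is an integer vector with second moment at most $CnT^8$. Its entropy is at most $Cn\ln\ell$. Hence $\mathcal I(R,t)\ge\ln\#A-Cn\ln\ell$.

Let $R=r_{j+1}/T$. Then $A/R$ lies in a ball of radius $T$. The density of $v$ given $X$ is at most $(C\sqrt n)^k$, because $N\le1$ on the cube $[v]\le1/3$. Given $X$, the vectors $Y$ and $V_t$ are independent. Since Gaussian laws maximize entropy for a given variance,
\[
\mathcal I(R,t)\le I(X;Y)+I(X;V_t)\le k\ln(CT^2n/k)\le Cn\ln\ell .
\]
Integrating \eqref{eq:avg} against $\ud R/R$ between these two scales proves the lemma.
\end{proof}

We can now prove \eqref{eq:goal}. Fix a level $i$ and $x\in\As_i$. For $j\ge i$, write $E_j=E_j(x)$, $k_j=\dim E_j$ and $\Delta_j=\Delta_j(\pi_jx)$. In each coordinate subspace, normalize volume so that the cube $[v]\le1/2$ has volume $1$. Then $0\le\ln\vol B_j\le n\ln(2\ell)$. By convexity, $B_j$ contains
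\[
(1-\tfrac1\ell)(B_j\cap E_{j+1})+\tfrac1\ell\{v\in E_j\cap E_{j+1}^\perp:[v]\le\tfrac12\}.
\]
It follows that
\[
\Delta_j\le\ln\vol B_j-\ln\vol B_{j+1}+(k_j-k_{j+1})\ln\ell+12n/\ell .
\]
This telescopes to $\sum_j\Delta_j\le Cn\ln\ell$.

Call the sequence $(I_j(x),\lceil\Delta_j\rceil)_j$ the \emph{type} of $x$. The sets $I_j(x)$ are nested, so there are at most $(J+2)^n(Cn\ln\ell)^J\le\ell^{Cn}$ types. Fix a type, and count the choices of $\pi_jx$ given $\pi_{j+1}x$. A coordinate outside $I_j$ has at most $2T^4$ possible values. A coordinate in $I_j\setminus I_{j+1}$ has at most $L$. Once these coordinates are fixed, Lemma~\ref{lem:block} bounds the number of remaining choices. Multiplying over $j$, and using $J\ln L\le\ell$,
\begin{align*}
\ln\#\As_i&\le CJn\ln\ell+n\ln L+Cn\delta^{1/2}\ell+Cn\delta^{-25}\ln\ell\,\ln L\\
&\le Cn\big(\ell^{7/8}\ln\ell+\ell^{59/60}+\ell^{23/24}\ln\ell\big).
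\end{align*}
This gives \eqref{eq:goal}, and with it Proposition~\ref{prop:cover} and Theorem~\ref{thm:count}.\hfill\qed

\section{Algorithms and complexity}\label{sec:algos}

The bound \eqref{eq:goal} counts all points of $\As_j$, whether or not a minimizer is nearby. It therefore controls a search that keeps only stiff points.

\subsection{Subroutines and algorithm description}

We may assume that $\varepsilon\le\lambda/\kappa$. Set $\vartheta=\lambda\varepsilon/40$, $c_0=\vartheta/(10\kappa)$ and $\lambda'=\lambda/(4\kappa)$. We use three subroutines, with the notation of Subsection~\ref{ssec:scales}.
\begin{itemize}
\item $\mathsf{Taylor}(D)$ returns the polynomial $w$ of Lemma~\ref{lem:taylor}. We put $F=\nabla w/(3\kappa)$.
\item $\mathsf{MaxMod}(z,j)$ takes a point $z$ with $\dist(z,D)\le\ell s$. It returns $u_{2r}(z)$ up to an error $s/2$.
\item $\mathsf{Test}(x,j)$ takes $x\in\Gs_j$ and uses the lattice $\mathscr N$ of mesh $r/(2\sqrt n)$ in $E_j(x)$. It accepts if, for every $y\in\mathscr N$ with $[y]\le\ell s$ and $|y|\ge(\Lambda-1)s$, some $d\in\mathscr N$ with $[d]\le T^2r$ satisfies $\mathsf{MaxMod}(x+d+iy,j)\ge2s$.
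\end{itemize}

\noindent\textbf{Algorithm} $\mathsf{StableMinimizers}$. For each of the $q^n$ cubes $D$:
\begin{enumerate}
\item Compute $w=\mathsf{Taylor}(D)$ and set $\mathscr L_J=\Gs_J$.
\item For $j=J-1,\dots,0$, let $\mathscr L_j$ be the set of $x\in\Gs_j$ with $\pi_{j+1}x\in\mathscr L_{j+1}$ that $\mathsf{Test}(x,j)$ accepts.
\item For each $x\in\mathscr L_0$, enumerate a rational grid of $(CL)^n$ points that is $\vartheta/\kappa$-dense in the box $\{y\in D:[y-x]\le r_0\}$. Output the grid points $y$ with $|\nabla w(y)|\le2\vartheta$ and $\ud^2w(y)\succeq\frac34\lambda\,\mathrm{Id}$.
\end{enumerate}
If $a\sqrt n\le L$, or if $n$ is below the constant required by our estimates, we skip Step~2 and run Step~3 on the whole of $D$.

\subsection{Correctness and complexity}

\begin{lem}\label{lem:test}
$\mathsf{Test}$ can be implemented with $\ell^{O(n)}$ bit operations. It accepts every point of $\pi_j(Z)$, and it accepts only stiff points.
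\end{lem}

\begin{proof}
We first implement $\mathsf{MaxMod}$. Consider a component of $\zeta\mapsto F(z+2r\zeta/\sqrt n)$. By Cauchy's estimate, its homogeneous part of degree $i$ is at most $2^{-i}e^{3\ell s+12r}$ on the unit polydisc. Its truncation $Q$ at degree $\lceil10\ell s\rceil$ is thus accurate to $1/n$ there.

Let $p=\lceil n/r\rceil$. The polynomial $Q^p$ has degree $O(\ell^4n)$, hence at most $\ell^{5n}$ coefficients. We compute their Euclidean norm $\|Q^p\|_2$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\|Q^p\|_2\le\max_{|\zeta_l|\le1}|Q(\zeta)|^p\le\ell^{5n/2}\|Q^p\|_2 .
\]
This determines $\ln\max|Q|$ up to $3r\ln\ell$. Passing from the components to $u_{2r}(z)$ adds an error of at most $\ell$. The total error is less than $s/2$. The cost is $\ell^{O(n)}$, and $\mathsf{Test}$ makes $\ell^{O(n)}$ such calls.

Let $x=\pi_jx_*$ with $x_*\in Z$, and let $y$ be as in $\mathsf{Test}$. Take the vector given by Lemma~\ref{lem:stiff} and round it toward zero to $d\in\mathscr N$. Then $u_{2r}(x+d+iy)\ge3s$. So $x$ is accepted.

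Conversely, let $x$ be accepted, and let $y\in E_j(x)$ satisfy $[y]\le\ell s$ and $|y|\ge\Lambda s$. Round $y$ toward zero to $y'\in\mathscr N$. For the vector $d$ found by the test,
\[
u_{3r}(x+d+iy)\ge u_{2r}(x+d+iy')\ge3s/2>s+2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Only Step~1 calls $\Gamma$, and Lemma~\ref{lem:taylor} gives the stated number of calls. The points of $\Gs_J$ are stiff because $I_J$ is empty. By Lemma~\ref{lem:test}, $\pi_j(Z)\subset\mathscr L_j\subset\As_j$ for all $j$. The cost for one cube is therefore at most $(CL)^n\ell^{O(n)}\sum_j\#\As_j$, and \eqref{eq:goal} gives the running time.

Let $x_*\in\smin(f)\cap D$. Then $x_*\in Z$, so Step~3 examines a point $y$ with $|y-x_*|\le\vartheta/\kappa\le\varepsilon$. There $|\nabla w|\le2\vartheta$ and $\ud^2w\succeq(\lambda-2\vartheta)\mathrm{Id}$. Hence $y$ is output.

Conversely, an output point $y$ satisfies $|\nabla f(y)|\le3\vartheta$ and $\ud^2f(y)\succeq\frac\lambda2\mathrm{Id}$. For $z\in\Cs$ with $|z-y|=\varepsilon$,
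\[
f(z)-f(y)\ge-3\vartheta\varepsilon+\lambda\varepsilon^2/4-\kappa\varepsilon^3/6>0 .
\]
So the minimum of $f$ on $\{z\in\Cs:|z-y|\le\varepsilon\}$ is attained at a local minimizer of $f$ on $\Cs$.
\end{proof}

\section{Examples and lower bounds}

Three examples prove Theorem~\ref{thm:lower}. By scaling we take $\kappa=1$, and all constants are now absolute. We say that a function on $\RR^n$ has \emph{type} $\omega$ if it is entire and has exponential type at most $\omega$ along every real line. By Bernstein's inequality, such a function $h$ satisfies $\|\ud^jh\|\le\omega^j\sup_{\RR^n}|h|$. Here we use that a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. The functions $\cos(\omega|x|)$ and $\sinc(\omega|x|)$ have type $|\omega|$, where $\sinc t=(\sin t)/t$.

The first two examples use a common model. Let $\phi=-\sinc$ and $\mathbf e=(1,\dots,1)/\sqrt n$. Fix a regular value $\mu\in(0.29,0.31)$ of $\phi'$, and set
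\[
f_0(x)=-\tfrac\mu4\langle\mathbf e,x\rangle,\qquad f_*(x)=f_0(x)+\tfrac12\phi(|x|/2).
\]
The critical points of $f_*$ are the points $2t\mathbf e$ with $\phi'(t)=\mu$. They satisfy $|t|<6$, since $|\phi'(t)|<0.2$ for $|t|\ge6$. Their Hessian eigenvalues are $\phi''(t)/8$ and $\mu/(8t)$, which are nonzero and independent of $n$. As $\phi'(0)=0$ and $\phi'(\pi)=1/\pi>\mu$, the smallest positive $t$ gives a minimizer. For large $n$, the critical points of $f_*(\cdot-v)$ lie in $\frac34\Cs$ whenever $v\in\frac12\Cs$.

The only local minimizer of $f_0$ on $\Cs$ is $(1,\dots,1)$. For $\varepsilon\le1$ and large $n$, no output is therefore valid both for $f_0$ and for a function with a stable minimizer in $\frac45\Cs$.

\begin{exm}[Disjoint wells; proof of (i)]
Let $k=m+3$. Let $\chi$ be the convolution of the indicator of $[-2k,2k]$ with $k$ copies of the uniform density on $[-1,1]$. Then $\chi=1$ on $[-k,k]$, $\chi=0$ outside $[-3k,3k]$, and $|\chi'|\le1/2$. By Fourier inversion,
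\[
\chi(|x|)=\int_\RR\frac{\sin 2k\omega}{\pi\omega}\,(\sinc\omega)^k\cos(\omega|x|)\,\ud\omega .
\]
For $1\le j\le m$, its $j$th derivative has norm at most $\frac2\pi(\frac1j+\frac1{k-j})<1$. By Leibniz's rule, $\psi(x)=(\phi\chi)(|x|/2)$ is $(m,1)$-regular. It vanishes for $|x|\ge6k$.

A maximal $12k$-separated set $V\subset\frac12\Cs$ has at least $(c\sqrt n/m)^n$ points, by comparison of volumes. For $S\subset V$, the function
\[
f_S=f_0+\tfrac12\sum_{v\in S}\psi(\cdot-v)
\]
is $(m,1)$-regular. For $|t|\ge6$ we have $|(\phi\chi)'(t)|<0.2+1/12<\mu$. So the critical points of $f_S$ are those of the functions $f_*(\cdot-v)$, $v\in S$, with the same Hessians. Hence $f_S\in\class$ for small $\lambda$, and $f_V$ has the required minimizers.

Suppose an algorithm always makes fewer than $\#V/3$ calls, and run it on $f_0$. For some $v$, it queries the open ball of radius $6k$ about $v$ with probability less than $1/3$. With probability more than $2/3$, it then gives the same output on $f_0$ and $f_{\{v\}}$. It cannot succeed with probability $2/3$ on each.
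\end{exm}

\begin{exm}[A hidden analytic well; proof of (ii)]
By Kashin's theorem \cite{Kas}, there is a subspace $H$ of dimension $\lfloor n/2\rfloor$ on which $\|x\|_1\ge c_1\sqrt n\,|x|$, with $c_1>0$ absolute. Let $\Pi$ be the orthogonal projection onto $H$. By duality, $\Pi(\frac12\Cs)$ contains the ball of $H$ of radius $R_0=c_1\sqrt n/2$.

Fix a small $\omega>0$ and let $k=\lfloor2\omega R_0/\pi\rfloor$. The forms of degree $k$ on $H$ make up a space of dimension at least $(\lfloor n/2\rfloor/k)^k\ge\exp(c\sqrt n\ln n)$. Suppose a deterministic algorithm makes fewer calls on $f_0$. Then some nonzero form $P$ vanishes at the projections of all the query points. Put
\[
Q(x)=P(\Pi x)\,\sinc^k\Big(\frac{\pi|\Pi x|}{2R_0}\Big).
\]
This function has type $\omega$. Along each ray of $H$ it is proportional to $\sin^k(\pi|\Pi x|/(2R_0))$, so $|Q|$ attains its maximum where $|\Pi x|=R_0$. We may thus normalize $\sup|Q|=Q(v)=1$ with $v\in\frac12\Cs$. Let
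\[
f=f_0+\tfrac12\,Q\,\phi(|\cdot-v|/2).
\]
It is $(m,1)$-regular for every $m$, and it agrees with $f_0$ at the query points.

For $|x-v|\ge12$, the gradient of the second term is at most $\omega/2+0.05<\mu/4$, so there is no critical point. On the ball $|x-v|\le12$, the gradient and Hessian of $f$ are within $C\omega$ of those of $f_*(\cdot-v)$. By rotational symmetry, on this ball the gradient of $f_*(\cdot-v)$ is bounded below, independently of $n$, outside any fixed neighborhood of its critical points. Also $\|\ud^3f_*\|\le1$. For small $\omega$, all critical points of $f$ therefore lie in $\frac45\Cs$ and have Hessian eigenvalues bounded away from zero, and one of them is a minimizer. Thus $f\in\class$ for small $\lambda$, and the algorithm fails on $f$ or on $f_0$.
\end{exm}

\begin{exm}[Exponentially many analytic wells; proof of (iii)]
Let $p$ be a large fixed integer, $\theta=p^{-4}$ and $N=\lceil1.1n\rceil$. The constants $c,C$ below do not depend on $p$. Let $\mathcal T:(\RR^n)^p\to\RR^N$ be a multilinear map with independent $N(0,1/N)$ entries, and let $G(x)=\mathcal T(x,\dots,x)$. A union bound over nets of the unit spheres shows that $\|\mathcal T\|\le p$ outside an event of probability $e^{-cp^2N}$.

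For a unit vector $x$, the vector $G(x)\sim N(0,\mathrm{Id}/N)$ is independent of $\ud G(x)|_{x^\perp}$. The latter is $\sqrt{p/N}$ times a standard Gaussian $N\times(n-1)$ matrix. Such a standard matrix has least singular value at least $\sqrt N-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ \cite{DS}. Call $x$ \emph{good} if $|G(x)|\le\theta$, if $\ud G(x)|_{x^\perp}$ has least singular value at least $c\sqrt p$, and if $\max|x_i|\le p^{-2}$. For large $n$, the good points have expected normalized measure at least $2(c\theta)^N$. So we can fix $\mathcal T$ with $\|\mathcal T\|\le p$ for which this measure is at least $(c\theta)^N$.

Let $\tilde G(x)=(G(x),\sqrt p\,(|x|^2-1))$ and $h=|\tilde G|^2$. For $|x|\le1+1/p$ and $j\le3$ we have $\|\ud^j\tilde G\|\le Cp^{j+1}$, hence $\|\ud^3h\|\le Cp^5$. At a good point $x$, we have $|\tilde G|\le\theta$, and $\ud\tilde G$ has least singular value at least $c\sqrt p$. Hence $|\tilde G|>\theta$ on the sphere of radius $C\theta/\sqrt p$ about $x$, and $\ud^2h\succeq cp\,\mathrm{Id}$ inside it. So $h$ has a minimizer with $\ud^2h\succeq cp\,\mathrm{Id}$ within $C\theta/\sqrt p$ of every good point. Comparing measures, the number of these minimizers is at least
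\[
(c\theta)^N\big(c\sqrt p/\theta\big)^{n-1}\ge p^{-9}\big(cp^{1/10}\big)^n\ge2^n ,
\]
once $p$ and then $n$ are large.

Finally let $\Psi(x)=2x\sinc|x|$. The function $f(x)=h(\Psi(x/(2p)))$ has type $1$ and is bounded by a constant $C_p$. So $f/C_p$ is $(m,1)$-regular for every $m$. The map $\Psi$ sends a neighborhood of the sphere $|x|=\pi/6$ diffeomorphically onto a neighborhood of the unit sphere, with singular values at least $1$. The minimizers above thus give $2^n$ minimizers of $f/C_p$, with coordinates at most $4/p$ in absolute value and Hessians bounded below independently of $n$.
\end{exm}

\end{document}
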